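# A Koopman–von Neumann alternative for the proximal point method on Lipschitz pseudo-monotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal point method for solvable pseudo-monotone equilibrium problems in Hilbert spaces, without any weak continuity assumption. We assume that the bifunction is pseudo-monotone on a convex superset of the feasible set whose interior meets that set, that its diagonal gradient is Lipschitz on bounded sets, and that the reciprocals of the regularization parameters have infinite sum. A proximal sequence of finite length then converges strongly to a solution. For a sequence of infinite length we prove that exactly one of two things happens. Either it converges weakly to a solution, outside a set of iterations which carries a vanishing proportion of its length, or its weak cluster points include a nonconstant precompact orbit of the associated dynamical system. The first case occurs as soon as one weak cluster point is a solution. The main step shows that trajectories which are equidistributed in their closure with respect to arc length are precompact. An example shows that the exceptional set of iterations cannot be removed.

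**Keywords:** Equilibrium problems, pseudo-monotonicity, proximal point method, nonlinear ergodic theory.

**Mathematics Subject Classification:** 47H05, 47H25, 47J25, 90C33.

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $K\subset H$ is closed and convex, and $U\supset K$ is a convex set with $K\cap\operatorname{int}U\neq\emptyset$. For instance, $U=H$ with any nonempty $K$, or $U=K$ when $K$ has interior points. Consider $f:U\times U\to\mathbb R$ such that

**A1:** $f(x,x)=0$ and $f(x,\cdot)$ is convex for all $x\in U$,

**A2:** $f(x,y)\ge 0$ implies $f(y,x)\le 0$ (pseudo-monotonicity),

**A3:** there is $F:U\to H$, Lipschitz on bounded sets, with $\lim_{\theta\downarrow0}f(x,x+\theta(y-x))/\theta=\langle F(x),y-x\rangle$ for all $x,y\in U$.

The equilibrium problem asks for $x^*\in K$ with $f(x^*,y)\ge0$ for every $y\in K$. We write $S$ for its solution set, and assume also that

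**A4:** $S\neq\emptyset$.

These four assumptions are in force in all our statements. Given $\gamma_k>0$, a *proximal sequence* is a sequence $\{x^k\}\subset K$ such that
$$f(x^{k+1},y)+\gamma_k\langle x^{k+1}-x^k,y-x^{k+1}\rangle\ge0\qquad\forall y\in K.\tag{1}$$

Iusem and Sosa [10] proved that, for suitable bounded parameters, such a sequence converges weakly to a solution if $f(\cdot,y)$ is weakly upper semicontinuous. They pointed out that this hypothesis is restrictive, and removed it for monotone $f$. The later results known to us for the unmodified proximal and extragradient methods keep some form of weak continuity, or impose other conditions on the operator (e.g. [5], [11], [15]). We ask what a proximal sequence does when the hypothesis is simply dropped.

For monotone operators, failures of weak convergence are handled by nonlinear ergodic theory. Time averages converge weakly [2], [4], and the limit dynamics is isometric [6], [7]; see the survey [14]. The proofs either integrate the monotonicity inequality or use nonexpansiveness of the flow, and neither tool survives under A2. Moreover, multiplying $F$ by a positive function preserves pseudo-monotonicity, so that time and iteration counts have no intrinsic meaning. We use instead the lengths $\ell_k=\|x^{k+1}-x^k\|$. When $\sum\ell_k=\infty$, we say that $\{x^k\}$ *converges weakly in density* to $\bar x$ if
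$$\lim_{n\to\infty}\frac{\sum_{k<n}\ell_k\,|\langle x^{k+1}-\bar x,y\rangle|}{\sum_{k<n}\ell_k}=0\qquad\forall y\in H.\tag{2}$$
This means weak convergence outside a set of indices of $\ell$-weighted density zero. It implies weak convergence of the $\ell$-weighted averages.

Our main result, Theorem 2, states that for a proximal sequence of infinite length, (2) holds for some $\bar x\in S$ as soon as a single weak cluster point is a solution. Otherwise the weak cluster points include a nonconstant precompact orbit of $-\dot x\in F(x)+N_K(x)$, where $N_K$ is the normal cone. The two cases exclude each other. The model for this statement is the theorem of Koopman and von Neumann [12], by which an orbit of a unitary group either tends weakly to zero in density or has a nonzero almost periodic component.

The difficult step is Theorem 1, on compactness of recurrent trajectories. For a nonexpansive flow it is easy, because return frequencies cannot decrease along a trajectory. Here two trajectories can be kept close only by running them on different clocks, and distinct returns might merge. We exclude this with a counting argument in the plane of pairs of times.

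We do not determine the limit of the averages when no weak cluster point is a solution, and we do not treat bifunctions which fail A3.

## 2 Preliminary results

By A1 and A3, $\langle F(x),y-x\rangle\le f(x,y)$, so the bifunction on the left inherits A2. By the first order optimality conditions, it has the same solutions and the same proximal sequences as $f$ (cf. Proposition 5 in [10]). Hence we assume from now on that
$$f(x,y)=\langle F(x),y-x\rangle .$$
We often use A2 in the form: $f(y,x)>0$ implies $f(x,y)<0$. Balls $B(y,r)$ are closed. It follows from (1) that
$$\|x^{k+1}-y\|^2+\ell_k^2\le\|x^k-y\|^2\quad\text{if }y\in K\text{ and }f(x^{k+1},y)\le0.\tag{3}$$
This applies to all $y\in S$. In particular $\{x^k\}$ is bounded and $\ell_k\to0$.

A *trajectory* is a locally Lipschitz curve in $K$ such that $-\dot x\in F(x)+N_K(x)$ almost everywhere. It satisfies $\|\dot x\|\le\|F(x)\|$ and
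$$\|x(t')-y\|^2-\|x(t)-y\|^2\le2\int_t^{t'}f(x(r),y)\,dr\qquad(t\le t',\ y\in K).\tag{4}$$
Thus its distance to each solution is nonincreasing. By this bound and the theory of Lipschitz perturbations of maximal monotone operators [3, Chapter III], each point of $K$ starts a unique trajectory on $[0,\infty)$. It depends continuously on that point, uniformly on bounded intervals.

A trajectory is *complete* if it is defined on $\mathbb R$. A *precompact orbit* is the range of a nonconstant complete trajectory, when this range has norm compact closure.

Item (ii) below is the classical fact that Fejér monotonicity with respect to a ball controls length (cf. [13]).

**Proposition 1.**

*i) If $p\in K\setminus S$, then $f(y,p)>0$ for some $y\in K\cap\operatorname{int}U$.*

*ii) Take $y\in K$ and $r\ge0$ with $B(y,r)\subset U$. Let $W=\{x\in K:f(y',x)>0\ \forall y'\in B(y,r)\}$. Then $\|\cdot-y\|^2$ decreases by at least $2r$ per unit of length along any arc of a trajectory in $W$, and along any segment $[x^k,x^{k+1}]$ with $x^{k+1}\in W$.*

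*Proof.* i) Take $y_1\in K$ with $f(p,y_1)<0$. Moving it slightly toward a point of $K\cap\operatorname{int}U$, we may assume that $y_1\in\operatorname{int}U$. Then $y=p+\theta(y_1-p)$ works for small $\theta>0$.

ii) If $x\in W$, then $f(x,y')<0$ on $B(y,r)$, so $f(x,y)\le-r\|F(x)\|$. For trajectories use (4). For a segment, (1) at $x^k$ gives $\gamma_k\ell_k\le\|F(x^{k+1})\|$. Then (1) at $y$ gives $\langle x^{k+1}-x^k,y-x^{k+1}\rangle\ge r\ell_k$. The left side only increases if, in its second factor, $x^{k+1}$ is replaced by another point of the segment. □

Let $\xi$ be the arc length parametrization of a trajectory on $[0,\infty)$, or of the polygon through a proximal sequence, and suppose that its length is infinite. Put $\xi(t)=\xi(0)$ for $t<0$. Let $X$ be the set of weak cluster points of $\xi(t)$ as $t\to\infty$.

The range of $\xi$ lies in a ball of a separable closed subspace. The $1$-Lipschitz curves from $\mathbb R$ into this ball form a compact metrizable space under pointwise weak convergence, on which translations act continuously. Let $\mathcal L$ be the set of limits of $\xi(t_n+\cdot)$ with $t_n\to\infty$. It is nonempty, compact and translation invariant, and its elements take values in $X$.

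**Proposition 2.** *Take $p\in\mathcal L$ and $\bar x\in S$.*

*i) Wherever $\dot p$ exists and $p\notin S$, we have $\dot p\neq0$ and $\langle\dot p,p-\bar x\rangle\ge0$.*

*ii) If $p$ avoids $S$ and $\|p-\bar x\|$ is constant, then $p$ is an increasing reparametrization of a trajectory. This trajectory is complete if both halves of $p$ have infinite length.*

*iii) If $X\cap S=\emptyset$, then $X$ contains a precompact orbit.*

*Proof.* i) Let $\xi(t_n+\cdot)\to p$, and suppose that $y\in K$ and $f(y,p(t))>0$. For large $n$, on an interval of fixed size around $t_n+t$, the curve $\xi$ lies in the set $W$ of Proposition 1 with $r=0$. If $y\in\operatorname{int}U$, this holds with some fixed $r>0$. Since $\|\xi-\bar x\|$ converges, and $\ell_k\to0$ in the polygonal case, we obtain
$$\langle p(t'')-p(t'),y-\bar x\rangle\ge r(t''-t')\qquad\text{for }t'<t''\text{ near }t.\tag{5}$$
By Proposition 1(i), $\|\dot p\|$ is locally bounded away from zero where $p\notin S$. If $y\in K$ and $f(p(t),y)<0$, then (5) applies to $p(t)+\theta(y-p(t))$ for small $\theta>0$. Thus
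$$\langle\dot p,p-\bar x\rangle+\theta\langle\dot p,y-p\rangle\ge0.\tag{6}$$
Let $\theta\to0$.

ii) Now (6) says that the convex set $\{(f(p,y),\langle\dot p,y-p\rangle):y\in K\}$ misses the open negative quadrant. Since $p\notin S$, separation gives $\mu\ge0$ with
$$\langle\dot p+\mu F(p),y-p\rangle\ge0\qquad\forall y\in K.$$
Taking $y=p(t\pm h)$ with $h\to0$ gives $\|\dot p\|^2=-\mu\langle F(p),\dot p\rangle$. Hence $\mu$ is measurable and locally bounded away from zero. A fixed $y$ with $f(p,y)<0$ shows that $\mu$ is locally bounded. In the time variable $\int\mu\,dt$, the curve is a trajectory. Its speed is bounded, which gives the last assertion.

iii) Take a minimal nonempty closed invariant subset of $\mathcal L$, and two elements $p,q$ of it. Then $q$ is a limit of $p(\cdot-t_n)$ with $t_n\to\infty$. By (i) and weak lower semicontinuity, $\|q(0)-\bar x\|\le\|p(0)-\bar x\|$. So the values of all these curves form a weakly compact subset of a sphere, which is norm compact. Each curve is nonconstant and recurrent in both directions, so (ii) applies. □

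The next proof uses Chebyshev centers in the manner of [9].

**Proposition 3.**

*i) Let $Y$ be the closure of a precompact orbit. Then $\psi(y)=\max_{p\in Y}\|y-p\|^2$ is nonincreasing along trajectories and along proximal sequences.*

*ii) The closed convex hull of any trajectory on $[0,\infty)$ meets $S$.*

*Proof.* i) Let $p\in Y$ be farthest from $y\in K$. We claim that $f(y,p)\le0$. Otherwise $f(\cdot,y)\le-\kappa<0$ near $p$. The trajectory $x$ which defines $Y$ has bounded speed. So (4) gives $h>0$ such that $\|x(t-h)-y\|^2\ge\|x(t)-y\|^2+2\kappa h$ whenever $x(t)$ is close enough to $p$. This contradicts the choice of $p$.

The claim with $y=x^{k+1}$, together with (3), gives $\psi(x^{k+1})\le\psi(x^k)$. For a trajectory $z$, the claim with $y=z(t)$, together with (4), gives $\psi(z(t))-\psi(z(t-h))\le o(h)$. Hence the continuous function $\psi\circ z$ is nonincreasing.

ii) A trajectory of finite length converges, and its limit is in $S$ by (4). Otherwise, by Proposition 2(iii), its closed convex hull contains either a solution or a set $Y$ as in (i). The unique minimizer of $\psi$ lies in $\overline{\operatorname{conv}}\,Y$. By (i) the trajectory starting there is constant, so this point is a solution. □

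We now introduce our substitute for nonexpansiveness. For $x_1,\dots,x_m\in K$, let $M(x_1,\dots,x_m)$ be the set of probability vectors $\mu\in\mathbb R^m$ such that
$$\mu_if(x_i,x_j)+\mu_jf(x_j,x_i)\le0\qquad\forall i\ne j.$$
The following proof uses proper quasimonotonicity [8], which is condition Q4 of [10].

**Proposition 4.** *If $m\le3$, then $M(x_1,\dots,x_m)\neq\emptyset$.*

*Proof.* Write $f_{ij}=f(x_i,x_j)$. If some $i$ has $f_{ij}\le0$ for all $j$, take the $i$-th unit vector. Otherwise A2 forces $m=3$ and, after relabeling, $f_{12},f_{23},f_{31}>0>f_{21},f_{32},f_{13}$.

Suppose that $f_{12}f_{23}f_{31}>|f_{21}f_{32}f_{13}|$. Then there is a positive probability vector $\lambda$ with
$$\lambda_2f_{12}+\lambda_3f_{13}>0,\qquad\lambda_3f_{23}+\lambda_1f_{21}>0,\qquad\lambda_1f_{31}+\lambda_2f_{32}>0 .$$
For $y=\sum\lambda_ix_i$ this says that $f(x_i,y)>0$ for all $i$. Hence $f(y,x_i)<0$ for all $i$, contradicting $\sum\lambda_if(y,x_i)=0$.

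So the opposite inequality holds between the products. We may therefore take $\mu_2=\mu_1f_{12}/|f_{21}|$ and $\mu_3=\mu_2f_{23}/|f_{32}|$. □

A *path* is a continuous curve in $\mathbb R^m$ whose coordinates are nondecreasing. A *coupling* of two or three trajectories $x_i$ is a path $u\mapsto(t_i(u))_i$ which solves
$$(\dot t_i)_i\in M\big((x_i(t_i))_i\big).$$
By (4), **all the distances $\|x_i(t_i)-x_j(t_j)\|$ are nonincreasing along a coupling.**

We use the following standard facts on differential inclusions in $\mathbb R^m$ whose right side has closed graph and nonempty convex values in a fixed compact set [1, Chapter 2]. Solutions exist forward and backward from every point. The forward solutions starting in a compact set form a compact set for locally uniform convergence. Those starting at one point, restricted to a bounded interval, form a connected set (Kneser's property). In particular, couplings can be continued in both directions as long as the trajectories are defined.

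Suppose that two paths have one coordinate each which traverses the same compact interval. They can be reparametrized, allowing pauses, so that these coordinates agree: each path waits while the other moves with that coordinate fixed. We call this *merging* the paths.

**Proposition 5.** *Let $z$ be a trajectory and $x$ a complete trajectory. Let $(\tau,s,s')$ be a path on a compact interval along which $x(s),x(s')\in B(z(\tau),R)$. If the arc of $x$ between $s$ and $s'$ lies in $B(z(\tau),R)$ at the beginning of the path, then it does so at the end.*

*Proof.* Suppose that at the end some $r$ between $s$ and $s'$ has $\|x(r)-z(\tau)\|>R$. Run a coupling $(\tau,r)$ of $z$ and $x$ backward, until $\tau$ reaches its initial value or $r$ reaches the smaller initial value of $s,s'$. Merge it with the corresponding part of the given path.

The distance $\|x(r)-z(\tau)\|$ stays above $R$, so $r$ stays strictly between $s$ and $s'$. Hence the first stopping rule applies, and the merged path extends to the beginning of the given one. There $r$ contradicts the hypothesis. □

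## 3 Compactness of recurrent trajectories

**Definition 1.** A complete trajectory is *equidistributed* if both of its halves have infinite length and its arc length parametrization $x:\mathbb R\to K$ has the following property. There is a Borel probability measure $\nu$ such that
$$\lim_{T\to\pm\infty}\frac1T\int_0^T\varphi(x(t))\,dt=\int\varphi\,d\nu$$
for all bounded norm continuous $\varphi$, and $\nu(B(x(t),\varepsilon))>0$ for all $t$ and all $\varepsilon>0$.

**Theorem 1.** *Under A1–A4, the range of an equidistributed trajectory has norm compact closure.*

The proof occupies this section. After centering the trajectory at a solution, we show that one negative inner product between two of its points gives compactness. If there is none, the trajectory has arcs which are weakly close to the center. We then show that the number of these arcs doubles under an arbitrarily small relaxation of the notion of closeness, which is impossible.

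Let $C$ be the closure of the range. From now on the times of $x$, also in couplings, are recorded in arc length.

Every point of $C$ is a cluster point of $x(t)$ both as $t\to\infty$ and as $t\to-\infty$. Hence the distance to any solution is constant on $C$. By Proposition 3(ii), after a translation and a scaling, we may assume that
$$0\in S\cap\overline{\operatorname{conv}}\,C,\qquad\|y\|=1\quad\forall y\in C.$$
For $x^*\in S$, the function $\langle x^*,\cdot\rangle$ is constant on $C$, hence zero there. Thus
$$S\perp C,\qquad\operatorname{dist}(C,S)\ge1.\tag{7}$$
Put $G(t,s)=\langle x(t),x(s)\rangle$. We will use two constructions repeatedly.

*Following.* Consider a coupling of two or three copies of $x$, continued indefinitely in one direction. Then all its coordinates are unbounded. Otherwise one coordinate tends to some $t^*$ while another is unbounded. Since $G$ is monotone along this pair, $\langle x(t^*),\cdot\rangle$ is constant on $C$, hence zero, which is absurd.

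Consequently, given a path with a coordinate $t$ and any initial value $r$, we can adjoin by merging a coordinate $r$ along which $\|x(r)-x(t)\|$ is nonincreasing. We say that $r$ *follows* $t$.

*Copies.* An $\varepsilon$-*copy* of a compact interval $I$ is an interval on which $x$, after an increasing reparametrization, is uniformly within $\varepsilon$ of $x|_I$. By continuous dependence, every visit of $x$ to a small ball around the first point of $x|_I$ starts an $\varepsilon$-copy. We take these copies with the same duration as $I$ in the original time variable, so their lengths are uniformly bounded. The visits have positive lower density. Hence there is $c>0$ such that $[0,T]$ contains at least $cT$ disjoint $\varepsilon$-copies of $I$ for all large $T$.

**Proposition 6.** *Given $b,q\in C$ and $\varepsilon>0$, there is $c>0$ with the following property. If $G\le\theta$ along a path from $(t_0,s_0)$ to $(t_1,s_1)$, and*
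$$\|x(t_0)-b\|\le\varepsilon/2,\qquad\langle q,x(s_0)\rangle\ge\theta+3\varepsilon,$$
*then $\nu(B(x(t_1),2\varepsilon))\ge c$.*

*Proof.* Use copies of an arc which starts near $b$ and ends near $q$. For all large $T$ we obtain $r_1<r_1'<\dots<r_N<r_N'$ in $[0,T)$, with $N\ge c_0T$ and
$$\|x(r_j)-b\|\le\varepsilon/2,\qquad\|x(r_j')-q\|\le\varepsilon .$$
Here $c_0$ depends only on $b,q,\varepsilon$. Choose $T$ arbitrarily large so that it starts an $\varepsilon$-copy of $[t_0,t_1]$, of length at most some $L$ independent of $T$.

Let each $r_j$ follow $t$, let each $r_j'$ follow $s$, and let a further coordinate $r_{N+1}$ traverse this last copy along with $t$. Throughout the merged path,
$$\|x(r_j)-x(t)\|\le\varepsilon,\qquad G(r_j,s)\le\theta+\varepsilon,\qquad G(r_j',s)\ge\theta+2\varepsilon .$$
So primed and unprimed coordinates stay at least $\varepsilon$ apart, and their order is preserved.

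At the end, the $N$ intervals $[r_j,r_j+\varepsilon]$, $j\le N$, are disjoint, lie in $[0,T+L]$, and are mapped into $B(x(t_1),2\varepsilon)$. Letting $T\to\infty$ gives the result with $c=c_0\varepsilon$. □

**Proposition 7.** *If $G$ takes a negative value, then $C$ is compact.*

*Proof.* Suppose that $G$ takes a value below some $\theta<0$. Choose a finite set $Q\subset C$ with a convex combination of norm at most $|\theta|/2$. Let $0<\varepsilon\le|\theta|/6$. Then $\max_{q\in Q}\langle q,y\rangle\ge\theta+3\varepsilon$ for all $y\in C$.

Given $t_1\ge0$, recurrence provides $t_2\ge t_1$ and $s_2$ with $G(t_2,s_2)<\theta$. Run a coupling backward from $(t_2,s_2)$ until its first coordinate is $0$. We get a path with $G\le\theta$ whose first coordinate passes through $t_1$.

Proposition 6, with $b=x(0)$ and some $q\in Q$, bounds $\nu(B(x(t_1),2\varepsilon))$ below by a positive constant independent of $t_1$. Hence only boundedly many such balls can be disjoint. As $\varepsilon$ is arbitrarily small, $C$ is totally bounded. □

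**For the rest of this section we assume that $G\ge0$, and derive a contradiction.**

Let $\{q_i\}_{i\ge1}$ be dense in $C$, and put $w(t)=\sum_i2^{-i}\langle q_i,x(t)\rangle$. All the terms are nonnegative, so $w(t_n)\to0$ if and only if $x(t_n)\rightharpoonup0$. Since $0\in\overline{\operatorname{conv}}\,C$, such sequences exist, with $t_n\to\infty$. Along any of them,
$$\nu(B(x(t_n),1))\to0,\qquad\operatorname{dist}(x(t_n),Z)\to\sqrt2\tag{8}$$
for each nonempty compact $Z\subset C$. The first limit follows by dominated convergence. In particular $x$ is not eventually periodic, so it is injective by forward uniqueness.

Let $\Gamma(t,s)$ be the infimum of the numbers $\eta$ for which there is a path starting at $(t,s)$, along which $G\le\eta$ and each of the two coordinates visits the set $\{w\le\eta\}$.

**Proposition 8.**

*i) $\Gamma$ is symmetric, $G\le\Gamma$, and $|\Gamma(t,s)-\Gamma(t',s)|\le\|x(t)-x(t')\|$. Moreover, $\Gamma$ is nondecreasing along any path on which $G$ is nondecreasing.*

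*ii) If $x(t_n)$ converges strongly and $\Gamma(t_n,s_n)\to0$, then $w(s_n)\to0$.*

*iii) For each $\eta>0$ there is an interval $[\sigma',\sigma'']$ on which $\Gamma(0,\cdot)\le\eta$, with $\|x(\sigma')-x(\sigma'')\|\ge\|x(-1)-x(0)\|$.*

*Proof.* i) For the Lipschitz bound, let $t'$ follow $t$. For the last assertion, concatenate paths and use $G\le\Gamma$. The rest is immediate.

ii) Otherwise, along a subsequence, $\langle q,x(s_n)\rangle\ge4\varepsilon$ for some $q\in C$ and $0<\varepsilon\le1/4$. For large $n$ there are paths from $(t_n,s_n)$, with $G\le\varepsilon$, whose first coordinates end at points $t_n'$ with $w(t_n')\to0$. Apply Proposition 6 with $b=\lim x(t_n)$ and $\theta=\varepsilon$. The conclusion contradicts (8).

iii) Fix $\bar s>0$ with $w(\bar s)\le\eta$. Choose $t^*>0$ with $w(t^*)\le\eta$ and $G(t^*,\cdot)\le\eta$ on $[-1,\bar s]$. Then $\Gamma(t^*,\cdot)\le\eta$ on $[-1,0]$.

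Run a coupling $(t,s',s'')$ backward from $(t^*,-1,0)$ to a point $(0,\sigma',\sigma'')$. Along it we have $\|x(s')-x(s'')\|\ge\|x(-1)-x(0)\|$, so $s'<s''$. Also $\Gamma(t,s')\le\eta$ and $\Gamma(t,s'')\le\eta$ by (i).

Take $\sigma\in[\sigma',\sigma'']$, and let $s$ start at $\sigma$ and follow $t$ forward. Either $s$ meets $s'$ or $s''$, or it ends in $[-1,0]$. In each case we reach a point with $\Gamma(t,s)\le\eta$. By (i), $\Gamma(0,\sigma)\le\eta$. □

We now bring in trajectories which start outside $C$. For $\lambda\in(0,1)$, let $z$ be the trajectory with $z(0)=(1-\lambda)x(t_0)+\lambda x(s_0)$. A *thread of weight $\lambda$ from $(t_0,s_0)$* is a forward coupling $(\tau,t,s)$ of $z,x,x$ starting at $(0,t_0,s_0)$.

Along a thread, $G(t,s)$ and $\Gamma(t,s)$ are nondecreasing. Write $m=(1-\lambda)x(t)+\lambda x(s)$. The quantity
$$(1-\lambda)\|z-x(t)\|^2+\lambda\|z-x(s)\|^2=\|z-m\|^2+2\lambda(1-\lambda)(1-G(t,s))$$
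is nonincreasing. Since $G(t_0,s_0)\ge0$, we have
$$\|z(\tau)-m\|^2\le G(t,s),\qquad\|z(\tau)-x(t)\|\le2\lambda.\tag{9}$$

Furthermore, $t+s\to\infty$ along every thread. Otherwise $t$ and $s$ converge and $\tau\to\infty$. One of the distances from $z$ to $x(t)$ and $x(s)$ is at most $1/\sqrt2$ throughout. So a tail of $z$ lies in a ball of radius less than $1$ centered in $C$, contradicting Proposition 3(ii) and (7).

Consider a sequence of paths $(\tau,t,s)$ on compact intervals, with associated trajectories $z_n$. Call it *separated, of weight $\lambda$,* if there is a compact $Z\subset C$ such that, uniformly along the paths,
$$w(t)\to0,\qquad\operatorname{dist}(x(s),Z)\to0,\qquad\|z_n(\tau)-(1-\lambda)x(t)-\lambda x(s)\|\to0 .$$

**Proposition 9.** *Consider a separated sequence of any weight in $(0,1)$, and let $t_n$ be the initial value of $t$ on its $n$-th path. Then $\|x(t)-x(t_n)\|\to0$ uniformly along the paths.*

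*Proof.* Call $\|x(t)-x(t_n)\|$ the *displacement*. Suppose, after passing to a subsequence, that it reaches some $\kappa>0$ on every path, for the first time at $t=t_n'$. Then $w\to0$ uniformly on $[t_n,t_n']$. We will use the displacement as a common clock for all points of the trajectory $x$.

For rational $s$ and rational $\lambda\in(0,1)$, choose a thread $\Theta_n(s,\lambda)$ of weight $\lambda$ from $(t_n,s)$. For $0<\rho<\kappa$, let $\Phi_n(\rho,s,\lambda)\in[s,\infty]$ be its last coordinate when the displacement first equals $\rho$, with value $\infty$ if this never happens.

These functions are nondecreasing in $\rho$. By Helly's theorem and a diagonal argument, we may assume that they converge pointwise to functions $\Phi(\rho,s,\lambda)$. Call $\rho$ *regular* if all these limits are continuous at $\rho$, as extended real functions. All but countably many $\rho$ are regular.

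*Step 1: a comparison.* Let $\{P_n\}$ be separated, with weight $\lambda$ and compact set $Z$. Assume that $P_n$ starts with $t=t_n$ and ends when the displacement first equals $\rho$. Assume also that the initial and final values of $x(s)$ converge to $b_0$ and $b_1$.

Take rational $\sigma$ and $\lambda'\in(0,1)$, and put
$$d=\|b_0-x(\sigma)\|,\qquad e=d\sqrt{\frac{\lambda\lambda'}{(1-\lambda)(1-\lambda')}}.$$
Suppose that $d<1/2$ and $0<\rho_-<\rho-e\le\rho+e<\rho_+<\kappa$. By (8), there is $\bar s>\sigma$ with $\operatorname{dist}(x(\bar s),Z)>1$. We claim that for any such $\bar s$ there is $\tilde s\le\bar s$ with
$$\Phi(\rho_-,\sigma,\lambda')\le\tilde s\le\Phi(\rho_+,\sigma,\lambda'),\qquad\|x(\tilde s)-b_1\|\le d.\tag{10}$$

Write $(\tau',t',s')$ and $z_n'$ for the coordinates and the trajectory of $\Theta_n(\sigma,\lambda')$. Stop this thread when $t'=t_n'$ or $s'=\bar s$. By (9), the stopped threads form a separated sequence. Couple $z_n$ with $z_n'$, and merge this coupling with both paths until one of them ends.

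The inner products of $x(t),x(t')$ with $x(s),x(s')$ tend to zero. Therefore
$$\|z_n-z_n'\|^2=2(\lambda-\lambda')^2+(1-\lambda)(1-\lambda')\|x(t)-x(t')\|^2+\lambda\lambda'\|x(s)-x(s')\|^2+o(1).$$
The left side is nonincreasing, so throughout the merged path
$$\|x(t)-x(t')\|\le e+o(1),\qquad\|x(s)-x(s')\|\le d+o(1).$$
For large $n$ these bounds prevent the thread from reaching either stopping condition, so it is $P_n$ which ends. At that moment the displacement of the thread has passed $\rho_-$ and has never reached $\rho_+$. A cluster point of the corresponding values of $s'$ satisfies (10).

*Step 2: a locally nonexpansive map.* Apply Step 1 to a subsequence of the original paths, stopped at displacement $\kappa/2$. Take $\lambda'=1/2$, and choose a rational $\sigma_0$ with $d<1/2$ and $e<\kappa/4$. We obtain $\Phi(\kappa/4,\sigma_0,1/2)<\infty$.

Whenever $\Phi(\rho,s,\lambda)<\infty$, the threads $\Theta_n(s,\lambda)$ stopped at displacement $\rho$ can serve as $P_n$, with $b_0=x(s)$ and $b_1=x(\Phi(\rho,s,\lambda))$. Take first $\sigma=s$, so that $d=e=0$. By (10) and injectivity of $x$, for regular $\rho$ the value $\Phi(\rho,s,\lambda)$ does not depend on $\lambda$.

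Fix a regular $\rho<\kappa/4$, and denote this value by $\Phi(s)$. Suppose that $\Phi(s)<\infty$ and $\|x(s)-x(\sigma)\|<1/2$. Given regular $\rho_-<\rho<\rho_+$, apply (10) with $\lambda=\lambda'$ small enough. Then let $\rho_\pm\to\rho$. We get $\Phi(\sigma)\le\bar s$ and
$$\|x(\Phi(s))-x(\Phi(\sigma))\|\le\|x(s)-x(\sigma)\|\quad\text{if }\|x(s)-x(\sigma)\|<1/2.\tag{11}$$
Starting from $\sigma_0$, it follows that $\Phi$ is finite and locally bounded on all the rationals. Since $x$ is injective, $\Phi$ extends to a continuous function on $\mathbb R$ which satisfies (11).

*Step 3: $\Phi$ is a translation.* The curve $x\circ\Phi$ is $1$-Lipschitz, and $x$ is parametrized by arc length. So $\Phi$ is $1$-Lipschitz, and $h(s)=\Phi(s)-s\ge0$ is nonincreasing. Let $h_\infty$ be its limit at $+\infty$.

Suppose that $h(s)>h'>h_\infty$ for some $s$. Take $s_j\to\infty$ with $x(s_j)\to x(s)$. The points $s_j$ start $\varepsilon_j$-copies of $[s,s+h']$ with $\varepsilon_j\to0$. By lower semicontinuity of length, these copies eventually contain $\Phi(s_j)$. By (11), $x(\Phi(s))=\lim x(\Phi(s_j))$ then belongs to $x([s,s+h'])$. This contradicts injectivity, so $h$ is constant.

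*Step 4: the contradiction.* Suppose that $h>0$. By (11), translation by $jh$ takes visits to $B(x(t),1/3)$ into visits to $B(x(t+jh),1/3)$. Hence
$$\nu(B(x(t+jh),1/3))\ge\nu(B(x(t),1/4))\qquad\forall j\in\mathbb N.$$
By compactness, the right side has a positive lower bound for $t\in[0,h]$. This contradicts (8).

Suppose that $h=0$. Consider the threads $\Theta_n(0,1/2)$ stopped at displacement $\rho$. Along them $s\to0$ uniformly. By (9), their trajectories satisfy $z_n\rightharpoonup x(0)/2$ and $\|z_n\|^2\to1/2$ uniformly, and have length at least $\rho/2-o(1)$.

The point $x(0)/2$ belongs to $K\setminus S$ by (7). By Proposition 1, there are $y$ and $r>0$ such that $\|z_n-y\|^2$ drops by at least $r\rho-o(1)$ along these arcs. But $\|z_n-y\|^2$ converges uniformly to a constant. This contradiction completes the proof. □

We come to the counting argument. Define $\delta\in(0,1/4]$ by $G(-1,0)=1-4\delta$, and put $\beta=\delta/20$. Call a compact interval $I$ *$\eta$-deep* if
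$$\operatorname{diam}x(I)\ge\delta\qquad\text{and}\qquad\Gamma(0,\cdot)\le\eta\ \text{ on }I.$$
Let $n_T(\eta)$ be the largest number of $\eta$-deep intervals in $[0,T]$ with disjoint interiors. Clearly $n_T(\eta)\le T/\delta$.

**Proposition 10.** *There is $\eta_0>0$ with the following property. If $\eta,\varepsilon>0$, $\eta+\varepsilon\le\eta_0$, and $[T^-,T]\subset[0,\infty)$ is an $\varepsilon$-copy of $[-1,0]$, then*
$$n_T(\eta+\varepsilon)\ge2\,n_T(\eta).$$

*Proof. Step 1: a correspondence.* For $\sigma\in[0,T]$, consider all the threads of weight $\beta$ from $(0,\sigma)$. They satisfy $t\le s$, because equality persists once it occurs, by injectivity of $x$. Hence $s\to\infty$ along each of them. Let $\mathcal R(\sigma)\subset[0,T]$ be the set of values of $t$ at the points of these threads where $s=T$.

Treating $\sigma$ as a further coordinate with zero velocity, we see that these threads form a compact family. So they all pass $s=T$ within a common parameter interval, and $\mathcal R$ has closed graph. Each thread contributes a nonempty interval to $\mathcal R(\sigma)$, which depends upper semicontinuously on the thread. By Kneser's property, $\mathcal R(\sigma)$ is an interval. Therefore $\mathcal R$ maps intervals onto intervals. Note also that $\mathcal R(0)=\{T\}$ and $0\in\mathcal R(T)$.

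If $t\in\mathcal R(\sigma)$ and $\Gamma(0,t)\le\eta$, then $\Gamma(t,T)\le\eta+\varepsilon$ by Proposition 8(i). Hence
$$G\le\Gamma\le\eta+\varepsilon\quad\text{along the thread from }(0,\sigma)\text{ to }(t,T).\tag{12}$$

*Step 2: the correspondence contracts.* Suppose that the arc of $x$ between $\sigma$ and $\sigma'$ has diameter at most $\delta$. Let $t_*\in\mathcal R(\sigma)$ and $t_*'\in\mathcal R(\sigma')$ satisfy $\Gamma(0,t_*)\le\eta$ and $\Gamma(0,t_*')\le\eta$. We claim that, if $\eta_0$ is small enough,
$$\|x(t_*)-x(t_*')\|\le5\beta.\tag{13}$$
Below, $o(1)$ refers to $\eta_0\to0$, with $\beta$ and $\delta$ fixed, and is uniform in all the other data.

Let $(\tau,t,s)$ and $(\tau',t',s')$ be the two threads, stopped at $(t_*,T)$ and $(t_*',T)$, and let $z,z'$ be their trajectories. Couple $z$ with $z'$, and merge until one thread ends. By symmetry, assume that it is the first one.

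Throughout the merged path $\|z-z'\|\le\beta\delta$. By (9) and (12),
$$\|z\|^2=(1-\beta)^2+\beta^2+o(1),\qquad\langle z,x(r)\rangle\ge\beta(1-\delta)-o(1)\quad\text{for }r=s,s'.$$
At the beginning, the last inequality holds for all $r$ between $\sigma$ and $\sigma'$, because $G\ge0$. Since $\|z\|$ is constant up to $o(1)$, these are bounds on $\|z-x(r)\|$. So Proposition 5 shows that at the end
$$\langle z,x(r)\rangle\ge\beta(1-\delta)-o(1)\qquad\forall r\in[s',T].$$
On the other hand, $w(t_*)=o(1)$ by Proposition 8(ii). Thus at the end
$$\langle z,x(T^-)\rangle=\beta\,G(-1,0)+o(1)=\beta(1-4\delta)+o(1).$$
It follows that $s'>T^-$ for small $\eta_0$.

On the remaining part of the second thread, $x(s')$ is therefore within $\varepsilon$ of the compact set $x([-1,0])$. By (12) and Proposition 8(ii), $w(t')=o(1)$ uniformly on that part. In view of (9), such parts form a separated sequence whenever $\eta_0\to0$. By Proposition 9, $x(t')$ moves only by $o(1)$ on them.

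At the end of the merged path, (9) gives $\|x(t_*)-x(t')\|\le4\beta+\beta\delta$. This proves (13).

*Step 3: counting.* Let $I=[a,a']\subset[0,T]$ be $\eta$-deep. Let $\sigma^+$ be the least $\sigma$ such that $\mathcal R(\sigma)$ meets $[0,a]$. Let $\sigma^-$ be the greatest $\sigma\le\sigma^+$ such that $\mathcal R(\sigma)$ meets $[a',T]$. Put $J=[\sigma^-,\sigma^+]$.

By Step 1, $\mathcal R(J)\supset I$. For $\sigma$ interior to $J$ we have $\mathcal R(\sigma)\subset I$. By closedness, $\mathcal R(\sigma)$ meets $I$ for every $\sigma\in J$; this is also clear if $J$ is a point. Hence $\Gamma(0,\cdot)\le\eta+\varepsilon$ on $J$, by (12).

We claim that $J$ contains two $(\eta+\varepsilon)$-deep intervals with disjoint interiors. Otherwise $J$ is the union of two intervals with a common endpoint, whose images under $x$ have diameter at most $\delta$. Applying (13) twice gives $\operatorname{diam}x(I)\le10\beta<\delta$, which is false.

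Finally, $\sigma^+>0$, and closedness shows that $\mathcal R(\sigma^+)$ also meets $[a,T]$. So if another deep interval lies to the left of $I$, its interval $J$ lies to the right of $\sigma^+$. Thus deep intervals with disjoint interiors produce intervals $J$ with disjoint interiors, and the result follows. □

*Proof of Theorem 1.* By Proposition 7, it suffices to refute the assumption $G\ge0$. Apply Proposition 8(iii) with $\eta=\eta_0/4$. The images of the endpoints of the resulting interval are at least $\sqrt{8\delta}\ge4\delta$ apart. By Proposition 8(i), its $\min\{\delta,\eta_0/4\}$-copies are $\eta_0/2$-deep. Hence there is $c>0$ with $n_T(\eta_0/2)\ge cT$ for all large $T$.

Given $N$, put $\varepsilon=\eta_0/(2N)$, and take a large $T$ which ends an $\varepsilon$-copy of $[-1,0]$. Applying Proposition 10 $N$ times gives
$$T/\delta\ge n_T(\eta_0)\ge2^NcT .$$
Since $c$ does not depend on $N$, this is a contradiction. □

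## 4 The alternative for the proximal point method

**Theorem 2.** *Assume A1–A4. Let $\{x^k\}$ be a proximal sequence with $\sum1/\gamma_k=\infty$, and let $X$ be its set of weak cluster points.*

*i) If $\sum\ell_k<\infty$, then $\{x^k\}$ converges strongly to a solution.*

*ii) If $\sum\ell_k=\infty$, the following are equivalent:*

- *a) $X$ contains a solution;*
- *b) $X$ contains no precompact orbit;*
- *c) $\{x^k\}$ converges weakly in density to a solution $\bar x$.*

*When they hold, $\sum_{k<n}\ell_kx^{k+1}/\sum_{k<n}\ell_k$ converges weakly to $\bar x$.*

*Proof.* i) The sequence has a strong limit $\bar x$. By (1), $-f(x^{k+1},y)/\gamma_k\le\ell_k\|y-x^{k+1}\|$. If $f(\bar x,y)<0$ for some $y\in K$, this would give $\sum1/\gamma_k<\infty$.

ii) Let $\xi$ be the polygon through the sequence, parametrized by arc length. Since $\ell_k\to0$, its set of weak cluster points is $X$. Proposition 2(iii) shows that (b) implies (a). Also (c) implies (a), because the weak topology is metrizable on bounded subsets of a separable subspace.

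Assume (a), and translate so that $0\in X\cap S$. For $x^*\in S$, both $\|x^k\|$ and $\|x^k-x^*\|$ converge. Hence $\langle x^k,x^*\rangle$ converges, necessarily to $0$. Thus $S\perp X$, and
$$S\cap\overline{\operatorname{conv}}\,X=\{0\}.\tag{14}$$

We prove (b). Suppose that $Y\subset X$ is the closure of a precompact orbit, and put $R=\max_{y\in Y}\|y\|>0$. The function
$$\psi(x)-\|x\|^2=\max_{y\in Y}\big(\|y\|^2-2\langle x,y\rangle\big)$$
is weakly sequentially continuous, and it converges along $\{x^k\}$ by Proposition 3(i). So it is constant on $X$, equal to its value $R^2$ at $0$. Consequently $\langle x,y\rangle\ge0$ whenever $x\in X$, $y\in Y$ and $\|y\|=R$.

Let $Y'$ be the set of cluster points of the orbit as $t\to-\infty$. It is compact, it lies on the sphere of radius $R$, and it contains the forward trajectory of each of its points. If $y_1,\dots,y_m\in Y'$ form an $R$-net of $Y'$, then $\sum_i\langle y_i,y\rangle\ge R^2/2$ on $Y'$. Hence $0\notin\overline{\operatorname{conv}}\,Y'$. This contradicts Proposition 3(ii) and (14), so (b) holds.

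We now prove (c). We claim that the only translation invariant probability measure on $\mathcal L$ is the point mass at the zero curve. Otherwise there is an ergodic one, $P$, which gives the zero curve no mass.

By Proposition 2(i) and (14), $\|p(t)\|$ is nondecreasing for every $p\in\mathcal L$. Its law under $P$ does not depend on $t$, so it is almost surely constant in $t$, and positive. By Proposition 2, almost every $p$ is a reparametrized trajectory, with $\dot p\ne0$ almost everywhere. Define
$$\nu(E)=\frac{\int\!\int_0^1\mathbf 1_E(p(t))\,\|\dot p(t)\|\,dt\,dP}{\int\!\int_0^1\|\dot p(t)\|\,dt\,dP},$$
recalling that the weak and norm Borel sets of a separable Hilbert space coincide.

Apply Birkhoff's theorem, in both time directions, to the constant function and to a countable convergence determining family of bounded continuous functions. For almost every $p$, both halves have infinite length and the arc length averages converge to $\nu$. Moreover, $p(t)$ lies in the support of $\nu$ for almost every $t$, hence for every $t$. So the corresponding trajectory is equidistributed. By Theorem 1, its range is a precompact orbit in $X$. This contradicts (b), and the claim follows.

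As $T\to\infty$, every limit of the measures $T^{-1}\int_0^T\delta_{\xi(t+\cdot)}\,dt$ is invariant and carried by $\mathcal L$. By the claim,
$$\frac1T\int_0^T|\langle\xi(t),y\rangle|\,dt\to0\qquad\forall y\in H .$$
Since $\ell_k\to0$, this is (2) with $\bar x=0$. The assertion on the averages follows from (2). □

Theorem 2 reduces convergence in density to a question about precompact trajectories, on which weak and strong convergence agree.

**Corollary 1.** *Assume A1–A4, and suppose that there is no precompact orbit. Then every proximal sequence with $\sum1/\gamma_k=\infty$ converges to a solution, either strongly or weakly in density. The hypothesis holds if, for some $x^*\in S$, every $x\in K$ with $\langle F(x),x^*-x\rangle=0$ is a solution.*

*Proof.* Only the last assertion needs proof. Let $x$ be a cluster point of a precompact orbit as $t\to-\infty$. The distance to $x^*$ is constant along the trajectory starting at $x$. By (4) and A2, $f(x,x^*)=0$, so $x\in S$. The distance from the orbit to $x$ is then nonincreasing and tends to zero at $-\infty$. Hence the orbit is constant, a contradiction. □

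We close by showing that convergence in density cannot be replaced by weak convergence in Theorem 2. This is so even for constant parameters which exceed the undermonotonicity constant, as prescribed in [10].

**Example 1.** Let $m$ be the average of Lebesgue measure and the middle thirds Cantor measure on $[1,2]$. It has no atoms, and its Fourier transform does not tend to zero. Regard $H=L^2(m;\mathbb C)$ as a real Hilbert space. Let $U=H$, let $K$ be the unit ball, and put $(Ax)(\omega)=i\omega x(\omega)$. For a large integer $N$, define
$$\lambda_k=\frac1{k+N},\qquad\Lambda_k=\sum_{j<k}\lambda_j,\qquad x^0=1,\qquad x^{k+1}=(I+\lambda_kA)^{-1}x^k .$$

Since $\sum\lambda_k^2<\infty$, the functions $e^{i\Lambda_k\omega}x^k$ converge uniformly to a continuous function without zeros. Also $\Lambda_k\to\infty$, with increments tending to zero. By Wiener's theorem on Fourier transforms of measures without atoms, $0$ is a weak cluster point of $\{x^k\}$. It is not the weak limit, because the Fourier transform of $m$ does not tend to zero.

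For $l>k$, the quotient $x^l/x^k$ has argument $-\phi$, where $\phi(\omega)=\sum_{k\le j<l}\arctan(\lambda_j\omega)$. Both $\phi$ and $\phi'$ lie between $(\Lambda_l-\Lambda_k)/2$ and $2(\Lambda_l-\Lambda_k)$, and $|x^k|\ge1/2$ pointwise. Integrating $|x^l-x^k|^2\ge\frac14\sin^2\phi$ against Lebesgue measure gives
$$\|x^l-x^k\|\ge c\min\{1,\Lambda_l-\Lambda_k\},$$
with an absolute constant $c>0$. So $\{x^k\}$ has no strong cluster point, and $|\lambda_k-\lambda_l|\le\|x^{k+1}-x^{l+1}\|/(cN)$. Consequently
$$g(x)=\inf_k\Big\{\lambda_k+\frac{\|x-x^{k+1}\|}{cN}\Big\}$$
is positive and Lipschitz, and $g(x^{k+1})=\lambda_k$.

Let $F=gA$ and $f(x,y)=\langle F(x),y-x\rangle=g(x)\langle Ax,y\rangle$. Since $A$ is skew, A1–A4 hold, with $0\in S$. The Lipschitz constant of $F$ on $K$ is $O(1/N)$. So for large $N$ we have $f(x,y)+f(y,x)\le\theta\|x-y\|^2$ on $K$, with some $\theta<1$.

Finally, $F(x^{k+1})+x^{k+1}-x^k=0$, so $\{x^k\}$ is the proximal sequence with $\gamma_k\equiv1$. By Theorem 2 it converges weakly in density to $0$, although it does not converge weakly.
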